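# ON THE ASYMPTOTIC OPTIMALITY OF SMOOTHING SPLINES IN NONLINEAR STOCHASTIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing splines are conditional expectations in linear Gaussian models. We show that for dense data this connection survives when the signal model is nonlinear, non-Gaussian and non-Markov. Let the signal be observed, with independent Gaussian errors, at $n$ quantiles of a positive Lipschitz density on a fixed interval, and let its $(r-1)$th derivative be any square integrable semimartingale. The Bayes risk per data point is found up to $o(n^{-1+1/(2r)})$. A smoothing spline with variable smoothing parameter, chosen from the data using only an upper bound for $r$, reproduces the conditional expectation at the data points with mean square error of this smaller order. Its Gaussian posterior does the same for the whole conditional distribution, in Wasserstein distance. For diffusions with smooth coefficients and relative degree $r$, the conditional expectation has $2r-2$ continuous derivatives for every $n$, and we compute the jumps in the next one.

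## 1. Introduction

Suppose that a signal $\eta$ is observed at points $t_1<\dots<t_n$ of $(0,1)$,
$$y_i=\eta(t_i)+\varepsilon_i, \tag{1.1}$$
with independent $N(0,\sigma^2)$ errors. Given an integer $r\ge1$ and a positive function $\lambda$, the smoothing spline of order $r$ minimises
$$\sum_{i=1}^n (y_i-f(t_i))^2+\int_0^1 \lambda(t)^{-1}f^{(r)}(t)^2\,dt. \tag{1.2}$$
Constant $\lambda$ is the classical case [22], and variable $\lambda$ is considered in [1] and [19]. Wahba [28] showed that the spline is the conditional expectation of the signal when $\eta^{(r)}=\sigma\sqrt\lambda\,dw/dt$, with $w$ a Wiener process and diffuse initial conditions. Her confidence intervals [29] come from the same model. Kohn and Ansley [10] and Osborne and Prvan [14] consider more general linear systems, and derive the smoothness of the conditional expectation from the system. Unser [27] has recently given a very general form of the correspondence, again for Gaussian processes.

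Osborne and Prvan name compartmental modelling as their motive. In that application transfer rates saturate, contents stay positive, and the size of the fluctuations depends on compartments which are not observed. The conditional expectation is then a nonlinear function of the data, and in general no finite recursion computes it. It is natural to ask how much of the connection with splines remains, and how much is lost by continuing to use the linear algorithms.

Here we give two answers. The first is exact. In a smooth nonlinear diffusion the conditional expectation has the continuity of a smoothing spline, and obeys a form of Reinsch's jump condition in which $\lambda$ is replaced by a random function $\Lambda(t)$. The second is the main result, and concerns increasingly dense sampling of a fixed interval. It assumes of the signal only that $\eta^{(r-1)}$ is a square integrable semimartingale. Then $\sigma^2\Lambda$ is the Lebesgue density of its quadratic variation, and for equally spaced data the Bayes risk per point is
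$$\left\{\frac{\sigma^2}{2r\sin(\pi/2r)}\,E\int_0^1\Lambda(t)^{1/(2r)}dt+o(1)\right\}n^{-1+1/(2r)}. \tag{1.3}$$
This risk is attained by a spline (1.2) whose order and smoothing function are chosen from the data. If $\Lambda>0$ almost everywhere, the usual intervals about this spline have asymptotically the correct conditional probability, on average over the data points. Thus, to this order, knowing the nonlinear model and solving its smoothing problem exactly gains nothing.

The closest earlier work is on filtering in continuous time with small observation noise. Picard [16], [17] proved the asymptotic efficiency of filters of extended Kalman type under regularity and detectability conditions, and smoothing of scalar diffusions is treated in [25]. A two-dimensional model corresponding to $r=2$ is treated in [13]. In these papers the approximation is built from the coefficients of a known Markov model. Picard [18] also constructs an adaptive filter for a continuous semimartingale and its quadratic variation, which corresponds to $r=1$. A functional of the volatility similar to that in (1.3) appears in Dereich's coding theorem for diffusions [2]. The result here covers every $r$, needs no Markov property or detectability, and allows jumps and a volatility which is merely measurable and may vanish.

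The main difficulty is the lower bound, since later observations may carry information about the present in ways that a local analysis cannot see. We bound the mutual information instead, which can be done by conditioning on the past alone, as in Duncan's theorem [3]. The identity of Guo, Shamai and Verdú [6] converts this into a bound on the smoothing error.

## 2. The stochastic model

Let $\rho$ be a positive Lipschitz probability density on $[0,1]$. Except in Section 3 the data points satisfy
$$\int_0^{t_i}\rho(t)\,dt=(i-\tfrac12)/n. \tag{2.1}$$
Let $(\mathcal F_t)$ be a filtration satisfying the usual conditions, with the errors independent of $\mathcal F_1$. By a square integrable semimartingale we mean a process
$$V=V(0)+M+A, \tag{2.2}$$
where $M$ is a square integrable martingale and $A$ is an adapted process whose total variation has finite second moment. Both start from zero and are right continuous with left limits. Put $\psi(x)=x^{r-1}/(r-1)!$ for $x\ge0$ and $\psi(x)=0$ for $x<0$. The signal is assumed to be
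$$\eta(t)=\sum_{j=0}^{r-1}\eta_j\frac{t^j}{j!}+\int_{(0,1]}\psi(t-s)\,dV(s), \tag{2.3}$$
where the $\eta_j$ are square integrable and $\mathcal F_0$-measurable, and $\eta_{r-1}=V(0)$. This says that $\eta^{(r-1)}=V$. As $t_n<1$, we may suppose that $M$ and $A$ do not jump at $t=1$. Protter [21] is our reference for stochastic calculus.

The quadratic variation $[V]$, taken with $[V](0)=0$, is increasing and so has a derivative almost everywhere. Define
$$\Lambda(t)=\sigma^{-2}\frac{d[V]}{dt},\qquad \beta=\frac1{2r},\qquad \nu=n^\beta, \tag{2.4}$$
$$c_r=\frac1{2\pi}\int_{-\infty}^\infty\frac{d\omega}{1+\omega^{2r}}=\frac{1}{2r\sin(\pi/2r)},\qquad \Theta=c_r\sigma^2E\int_0^1(\rho\Lambda)^\beta dt. \tag{2.5}$$

The leading example is a diffusion in $R^p$,
$$d\mathbf x=\mathbf a(\mathbf x)\,dt+B(\mathbf x)\,d\mathbf w,\qquad \eta(t)=h(\mathbf x(t)). \tag{2.6}$$
We call it *smooth* if $\mathbf a$, $B$, $h$ have bounded derivatives of every positive order, and $\mathbf x(0)$ is independent of $\mathbf w$ and has moments of every order. Let $\mathcal G$ be the generator and $h_j=\mathcal G^jh$. The *relative degree* is the least $r$, assumed to exist, for which $B^T\nabla h_{r-1}$ is not identically zero. Itô's formula then gives $\eta^{(j)}=h_j(\mathbf x)$ for $j<r$, so (2.3) holds with
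$$\sigma^2\Lambda(t)=\|B^T\nabla h_{r-1}\|^2(\mathbf x(t)). \tag{2.7}$$
In the linear model of [14] with constant coefficients, $\Lambda$ is constant.

**REMARK 2.1.** Smooth coefficients are not needed for (2.3). Consider two compartments with square root noise and Michaelis–Menten elimination,
$$dx_1=(k_0-k_1x_1)\,dt+k_2\sqrt{x_1}\,dw,\qquad dx_2=\Big(k_1x_1-\frac{k_3x_2}{k_4+x_2}\Big)dt,$$
with positive constants and initial values. If $\eta=x_2$, then $r=2$ and $\sigma^2\Lambda=k_1^2k_2^2x_1$.

We now specify the spline. For $n\ge q$, let $S_{q,\lambda}$ be the matrix taking $\mathbf y$ to the fitted values of the spline of order $q$, and write $S_\lambda=S_{r,\lambda}$. Let $\mathbf f^TD\mathbf f$ be the least value of the penalty among functions interpolating $\mathbf f$. Then $D$ is positive semidefinite, and
$$S_{q,a\lambda}=(I+D/a)^{-1},\qquad a>0. \tag{2.8}$$
In Wahba's model the conditional distribution of $\boldsymbol\eta=(\eta(t_1),\dots,\eta(t_n))^T$ is $N(S_\lambda\mathbf y,\sigma^2S_\lambda)$.

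Let $\mathcal L_1\subset\mathcal L_2\subset\cdots$ be nonempty sets of positive Lipschitz functions with $|\mathcal L_n|\le n$. Assume that their union is dense, in the uniform norm, among the positive continuous functions on $[0,1]$, and that uniformly on $\mathcal L_n$
$$\sup|\log\lambda|+\operatorname{Lip}(\log\lambda)=O(\log\log n). \tag{2.9}$$
Such sets are obtained by admitting the members of a dense sequence slowly enough. Fix $q_0$ and put $\mathcal S_n=\{S_{q,\lambda}:q\le q_0,\ \lambda\in\mathcal L_n\}$. Let $\hat S$ minimise over $\mathcal S_n$ the criterion of Mallows [12], with the variance estimate of Rice [23]:
$$U(S)=\|\mathbf y-S\mathbf y\|^2+2\hat\sigma^2\operatorname{tr}S,\qquad \hat\sigma^2=\frac{1}{2(n-1)}\sum_{i<n}(y_{i+1}-y_i)^2. \tag{2.10}$$

Vector norms are Euclidean and are not divided by $n$. The squared Wasserstein distance $\mathcal W^2$ between two distributions is the least mean square distance between random vectors having those distributions.

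**THEOREM 2.1.** *Assume (1.1) and (2.1)–(2.3), with $r\le q_0$. For a fixed model the following hold as $n\to\infty$.*

(i) $E\|\boldsymbol\eta-E\{\boldsymbol\eta|\mathbf y\}\|^2=(\Theta+o(1))\nu$.

(ii) $E\|\hat S\mathbf y-E\{\boldsymbol\eta|\mathbf y\}\|^2=o(\nu)$.

(iii) $E\,\mathcal W^2\big(\operatorname{law}(\boldsymbol\eta|\mathbf y),\,N(\hat S\mathbf y,\hat\sigma^2\hat S)\big)=o(\nu)$.

(iv) *If, with probability one, $\Lambda>0$ almost everywhere, then*
$$\frac1n\sum_{i=1}^nE\sup_x\Big|P\big\{\eta(t_i)\le(\hat S\mathbf y)_i+x\hat\sigma\hat S_{ii}^{1/2}\,\big|\,\mathbf y\big\}-\Phi(x)\Big|\to0,$$
*where $\Phi$ is the standard normal distribution function.*

The proof occupies Sections 4 to 6. Throughout, $C$ is a constant independent of $n$ which may change from line to line.

## 3. Smoothness properties

The roles of $r$ and $\Lambda$ can already be seen for fixed $n$. Write $\eta(t|n)=E\{\eta(t)|\mathbf y\}$.

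**THEOREM 3.1.** *Let (2.6) be smooth with relative degree $r$, and let the data points in $(0,1)$ be arbitrary. Then $\eta(t|n)$ is infinitely differentiable between the data points and has $2r-2$ continuous derivatives across them. Moreover*
$$\eta^{(2r-1)}(t_i+|n)-\eta^{(2r-1)}(t_i-|n)=(-1)^rE\{\Lambda(t_i)(y_i-\eta(t_i))\,|\,\mathbf y\}, \tag{3.1}$$
*with $\Lambda$ given by (2.7). If $P\{\Lambda(t_i)>0\}>0$, this jump is nonzero for almost every $\mathbf y$.*

*Proof.* We start from the forward and backward representation of the smoother (compare [15]). Fix $\mathbf y$, and put $g_i=\varphi_i(h)$ with $\varphi_i(z)=\exp\{-(y_i-z)^2/2\sigma^2\}$. Let
$$f_t(\mathbf x)=E\Big\{\prod_{t_j>t}g_j(\mathbf x(t_j))\,\Big|\,\mathbf x(t)=\mathbf x\Big\}.$$
Let $\mathcal P$ be the class of smooth functions all of whose derivatives have polynomial growth. The transition semigroup preserves $\mathcal P$, with bounds uniform on bounded time intervals, and satisfies the backward equation there [26]. Hence $f_t\in\mathcal P$, $\partial_tf_t=-\mathcal Gf_t$ between data points, and $f_{t_i-}=g_if_{t_i}$.

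For a differential operator $H$ with coefficients in $\mathcal P$ define
$$\langle H\rangle_t=E\Big\{\prod_{t_j\le t}g_j(\mathbf x(t_j))\,(Hf_t)(\mathbf x(t))\Big\}.$$
Identifying functions with multiplication operators, we have $\eta(t|n)=\langle h\rangle_t/\langle1\rangle$, where the denominator is independent of $t$. Between data points Itô's formula gives
$$\frac d{dt}\langle H\rangle_t=\langle[\mathcal G,H]\rangle_t,\qquad [\mathcal G,H]=\mathcal GH-H\mathcal G.$$
So the $k$th derivative of $\langle h\rangle_t$ is $\langle H_k\rangle_t$, where $H_0=h$ and $H_{k+1}=[\mathcal G,H_k]$. Its jump at $t_i$ is
$$E\Big\{\prod_{j<i}g_j(\mathbf x(t_j))\,([g_i,H_k]f_{t_i})(\mathbf x(t_i))\Big\}. \tag{3.2}$$

To evaluate the commutator put $G_0=g_i$ and $G_{j+1}=[\mathcal G,G_j]$. For any function $f$,
$$[\mathcal G,f]=(\mathcal Gf)+(\nabla f)^TBB^T\nabla.$$
Since $B^T\nabla h_j=0$ for $j\le r-2$, it follows that $H_k=h_k$ for $k<r$, and that
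$$H_r=h_r+(\nabla h_{r-1})^TBB^T\nabla.$$
In the same way, for $1\le j<r$, the operator $G_j$ is multiplication by $\varphi_i'(h)h_j$ plus a function of $h_0,\dots,h_{j-1}$. Hence $B^T\nabla G_{r-1}=\varphi_i'(h)B^T\nabla h_{r-1}$, and this also holds when $r=1$.

Let $C_{jk}=[G_j,H_k]$. The Jacobi identity reads
$$[\mathcal G,C_{jk}]=C_{j+1,k}+C_{j,k+1}.$$
If all the $C_{jk}$ with $j+k=l-1$ vanish, those with $j+k=l$ are therefore equal up to alternating sign. When $l\le2r-2$ one of them has $j,k<r$, and is zero because it is a commutator of two functions. By induction $C_{jk}=0$ for $j+k\le2r-2$, and
$$C_{0,2r-1}=(-1)^{r-1}C_{r-1,r}=(-1)^r\varphi_i'(h)\|B^T\nabla h_{r-1}\|^2.$$
Substitution in (3.2), with $\varphi_i'(z)=\sigma^{-2}(y_i-z)\varphi_i(z)$, proves the continuity and (3.1).

Finally, when $k=2r-1$, (3.2) is a nonzero multiple of the $y_i$ derivative of $E\{\Lambda(t_i)\prod_jg_j(\mathbf x(t_j))\}$. Under the last hypothesis this is a positive, integrable, real analytic function of $\mathbf y$. Its $y_i$ derivative cannot vanish identically, and so vanishes only on a null set. ∎

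**REMARK 3.1.** If $\Lambda$ equals a constant $\lambda$, the jump is $(-1)^r\lambda(y_i-\eta(t_i|n))$ however nonlinear the drift. This is the condition of Reinsch [22], obtained for linear models in [14, (3.17)] apart from the sign.

**REMARK 3.2.** When (2.6) is written in Stratonovich form, $r$ is the relative degree of control theory. Hence $r\le p$ [7, Section 4.1], and $q_0=p$ suffices in Theorem 2.1.

## 4. Computation

For piecewise linear $\lambda$ with at most $n$ pieces, the filtering and smoothing recursions described in [14] give $S_{q,\lambda}\mathbf y$ and the diagonal of $S_{q,\lambda}$ in $O(n)$ arithmetic operations. If $\mathcal L_n$ consists of $O(\log n)$ such functions, the spline and its intervals therefore cost $O(n\log n)$ operations. In this section we bound the risk of this procedure.

The first step is a local description of the spline. It is a version of Silverman's equivalent kernel [24], which we prove in the form needed. For $s\in[0,1]$ put
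$$b=(n\rho(s)\lambda(s))^{-\beta},\qquad \delta=\frac1{n\rho(s)b},\qquad x_i=\frac{t_i-s}{b}. \tag{4.1}$$
Let $\mathbf d(s)$ be the result of applying $I-S_\lambda$ to the vector with components $\psi(t_i-s)$. The following lemma does not involve the signal, and so applies to splines of every order.

**LEMMA 4.1.** (a) *For any sequence $\lambda=\lambda_n$ satisfying (2.9),*
$$\operatorname{tr}S_\lambda\sim c_r\nu\int_0^1(\rho\lambda)^\beta dt,\qquad \operatorname{tr}S_\lambda^2\sim(1-\beta)\operatorname{tr}S_\lambda, \tag{4.2}$$
*and $(S_\lambda)_{ii}\sim c_r\delta(t_i)$ uniformly for $n^{-\beta/2}\le t_i\le1-n^{-\beta/2}$.*

(b) *There is a function $\kappa$ with $\int\kappa^2=\beta c_r$ such that, for fixed positive Lipschitz $\lambda$ and $\phi\in C_c^\infty(R)$,*
$$\delta\sum_i\big(b^{1-r}d_i(s)-\phi(x_i)\big)^2\to\int(\kappa-\phi)^2,\qquad 0<s<1.$$
*The left side is bounded uniformly in $s$ for large $n$.*

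*Proof.* It is enough to argue along an arbitrary sequence $s=s_n$. Change variable to $x=(t-s)/b$ and multiply (1.2) by $\delta$. The associated bilinear form is
$$a_n(g,\phi)=\delta\sum_ig(x_i)\phi(x_i)+\int_{J_n}w_n\,g^{(r)}\phi^{(r)}dx,$$
where $J_n=[-s/b,(1-s)/b]$ and $w_n(x)=\lambda(s)/\lambda(s+bx)$. By (2.9), $b=n^{-\beta+o(1)}$ and $\delta\to0$. Also $w_n\to1$ and $(x_{i+1}-x_i)/\delta\to1$ uniformly on bounded sets.

On $J_n\cap[-K,K]$, $K\ge1$, write $g$ as a Taylor polynomial of degree $r-1$ plus a remainder. The remainder is controlled by the integral in $a_n(g,g)$, and the polynomial is then controlled by the sum. Thus, for large $n$, the Sobolev norm satisfies
$$\|g\|^2_{H^r(J_n\cap[-K,K])}\le C_K\,a_n(g,g). \tag{4.3}$$

Choose a smooth $\chi$ equal to $\psi$ outside $[-1,1]$, and put $\zeta=\psi-\chi$. Let $g_n$ solve $a_n(g_n,\phi)=\mu_n(\phi)$ for all $\phi\in H^r(J_n)$, in each of the two cases
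$$\mu_n(\phi)=\phi(0),\qquad \mu_n(\phi)=\delta\sum_i\zeta(x_i)\phi(x_i)-\int_{J_n}w_n\chi^{(r)}\phi^{(r)}dx.$$
The normal equations for (1.2) show that in the first case, with $s=t_i$, we have $(S_\lambda)_{ji}=\delta g_n(x_j)$. In the second case $b^{1-r}d_j(s)=\zeta(x_j)-g_n(x_j)$. Both functionals are uniformly bounded on $H^r(J_n\cap[-1,1])$, so (4.3) gives
$$a_n(g_n,g_n)=\mu_n(g_n)\le C.$$
This proves the boundedness in (b), and also $(S_\lambda^2)_{ii}\le(S_\lambda)_{ii}\le C\delta(t_i)$.

Now suppose that both ends of $J_n$ tend to infinity. Then $\mu_n$ converges in the dual norm of $H^r[-1,1]$ to a functional $\mu$, obtained by replacing the sum by an integral and $w_n$ by $1$. By (4.3), every subsequence of $g_n$ has a further subsequence which converges weakly in $H^r$, and uniformly, on bounded intervals. By lower semicontinuity the limit $g$ lies in $H^r(R)$. It satisfies
$$a(g,\phi):=\int(g\phi+g^{(r)}\phi^{(r)})\,dx=\mu(\phi),\qquad \phi\in C_c^\infty(R).$$
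This determines $g$, so the whole sequence converges, and $a_n(g_n,g_n)=\mu_n(g_n)\to\mu(g)=a(g,g)$. Each of the two terms in $a_n(g_n,g_n)$ has lower limit at least the corresponding term in $a(g,g)$. Hence each converges, and in particular
$$\delta\sum_ig_n(x_i)^2\to\int g^2. \tag{4.4}$$

In the first case $g$ has Fourier transform $(1+\omega^{2r})^{-1}$, so $g(0)=c_r$ and $\int g^2=(1-\beta)c_r$. This gives the diagonal elements of $S_\lambda$ and $S_\lambda^2$ for $t_i$ in the stated range. Now $\sum_i\delta(t_i)\sim\nu\int(\rho\lambda)^\beta$, and by (2.9) the points outside that range contribute a vanishing fraction of this sum. This proves (a).

In the second case $\kappa=\zeta-g$ satisfies $\kappa+(-1)^r\kappa^{(2r)}=(-1)^r\psi^{(2r)}$ in the sense of distributions. Its transform has modulus $|\omega|^r/(1+\omega^{2r})$, so $\int\kappa^2=\beta c_r$. Expanding the square, (4.4) and the locally uniform convergence of $g_n$ give (b). ∎

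Denote the loss, and its expectation given the signal, by
$$L(S)=\|S\mathbf y-\boldsymbol\eta\|^2,\qquad R(S)=\|(I-S)\boldsymbol\eta\|^2+\sigma^2\operatorname{tr}S^2.$$
The next result shows that the bias measures quadratic variation, much as the preaveraged statistics of [8] do.

**LEMMA 4.2.** *For fixed positive Lipschitz $\lambda$, $R(S_\lambda)/\nu$ converges in mean to*
$$F(\lambda)=c_r\int_0^1\rho^\beta\big\{(1-\beta)\sigma^2\lambda^\beta\,dt+\beta\lambda^{\beta-1}\,d[V]\big\}. \tag{4.5}$$

*Proof.* The variance term is given by (4.2). Since $S_\lambda$ reproduces polynomials of degree less than $r$, we have $(I-S_\lambda)\boldsymbol\eta=\int\mathbf d\,dV$. Note that $b^{2r-2}/\delta=\nu\rho^\beta\lambda^{\beta-1}$.

Take $\phi\in C_c^\infty(R)$, and let $\tilde{\mathbf d}(s)$ have components $b^{r-1}\phi(x_i)$. Use the Itô isometry for $M$ and the total variation bound for $A$. Lemma 4.1(b) and dominated convergence then give
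$$\limsup\nu^{-1}E\Big\|\int(\mathbf d-\tilde{\mathbf d})\,dV\Big\|^2\le C\int(\kappa-\phi)^2, \tag{4.6}$$
with $C$ independent of $\phi$. Put $k_n(s,t)=\nu^{-1}\tilde{\mathbf d}(s)^T\tilde{\mathbf d}(t)$. By Itô's formula,
$$\nu^{-1}\Big\|\int\tilde{\mathbf d}\,dV\Big\|^2=\int k_n(t,t)\,d[V](t)+2\int K_n\,dV,\qquad K_n(t)=\int_{(0,t)}k_n(s,t)\,dV(s).$$
The first term tends to $\int\phi^2\cdot\int\rho^\beta\lambda^{\beta-1}d[V]$. The kernel $k_n$ is bounded, is Lipschitz in $s$ with constant $C\nu$, and vanishes for $|s-t|>C/\nu$. Integration by parts therefore gives
$$|K_n(t)|\le C\sup\{|V(s)-V(t-)|:\ s\ge0,\ t-C/\nu\le s<t\}.$$
So the predictable processes $K_n$ tend to zero pointwise, and are dominated by the locally bounded process $C\sup_{s<t}|V(s)-V(0)|$. By dominated convergence for stochastic integrals [21, Theorem IV.32], $\int K_n\,dV\to0$ in probability. Letting $\phi\to\kappa$ in (4.6) proves the lemma with convergence in probability.

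The same conclusion holds with $M$ in place of $V$, and there the expectations also converge, by the isometry. Hence $\nu^{-1}\|\int\mathbf d\,dM\|^2$ is uniformly integrable. Also $\nu^{-1}\|\int\mathbf d\,dA\|^2$ is at most $C$ times the squared total variation of $A$. Convergence in mean follows. ∎

For each path,
$$\inf_\lambda F(\lambda)=c_r\sigma^2\int_0^1(\rho\Lambda)^\beta dt, \tag{4.7}$$
the infimum being over positive continuous functions. The lower bound follows from the inequality $(1-\beta)\lambda^\beta+\beta\lambda^{\beta-1}\Lambda\ge\Lambda^\beta$ between weighted means. For the upper bound, let $\lambda=K$ on a Lebesgue null set carrying the singular part of $d[V]$, and let $\lambda$ be $\Lambda$ truncated to $[1/K,K]$ elsewhere. Then $F(\lambda)$ tends to the right side of (4.7) as $K\to\infty$. Each such $\lambda$ is a limit, almost everywhere for $dt+d[V]$, of continuous functions with the same bounds, and this proves (4.7). By density and dominated convergence,
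$$\Theta_k:=E\min_{\lambda\in\mathcal L_k}F(\lambda)\downarrow\Theta,\qquad k\to\infty. \tag{4.8}$$

It remains to show that (2.10) finds a good $\lambda$. The argument is of a familiar kind (compare [9]). Write $\|\cdot\|_F$ for the Frobenius norm.

**LEMMA 4.3.** *For $0<\alpha<1/4$ there are random variables $\xi_n\ge0$, with $E\xi_n=o(\nu)$, such that for all $S,S'\in\mathcal S_n$*
$$|L(S)-R(S)|\le\alpha R(S)+\xi_n,\qquad \big|U(S)-\|\boldsymbol\varepsilon\|^2-R(S)\big|\le2\alpha R(S)+\xi_n, \tag{4.9}$$
$$\sigma^2\|S-S'\|_F^2\le2\|(S-S')\mathbf y\|^2+\xi_n. \tag{4.10}$$

*Proof.* Condition on the signal. Let $Q=\boldsymbol\varepsilon^TH\boldsymbol\varepsilon+\mathbf c^T\boldsymbol\varepsilon+\text{const}$, where $H$ is symmetric, $\|H\|\le2$ and $\sigma^2\|H\|_F^2+\|\mathbf c\|^2\le4R_Q$. Diagonalising $H$ gives
$$\log E\,e^{\theta(Q-EQ)}\le C\theta^2\sigma^2R_Q,\qquad |\theta|\sigma^2\le1/8.$$
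Take $\pm\theta$ to be a small multiple of $\alpha/\sigma^2$. For any $J$ such forms, Jensen's inequality gives
$$E\max_Q(|Q-EQ|-\alpha R_Q)_+\le C\sigma^2\alpha^{-1}\log(2J+1).$$
Apply this, with $R_Q=R(S)$, to $L(S)$ and to
$$Q_S=2\boldsymbol\varepsilon^T(I-S)\boldsymbol\eta-2(\boldsymbol\varepsilon^TS\boldsymbol\varepsilon-\sigma^2\operatorname{tr}S).$$
Apply it also to $\|(S-S')\mathbf y\|^2$ with $R_Q$ equal to its mean, which is at least $\sigma^2\|S-S'\|_F^2$. There are $O(n^2)$ forms in all. Since
$$U(S)-\|\boldsymbol\varepsilon\|^2=L(S)+Q_S+2(\hat\sigma^2-\sigma^2)\operatorname{tr}S,$$
only the last term remains. By (2.3), $E\sum(\eta(t_{i+1})-\eta(t_i))^2\le C$, and so $E|\hat\sigma^2-\sigma^2|\le Cn^{-1/2}$. By (4.2) and (2.9), $\operatorname{tr}S\le n^{1/2}(\log n)^C$ on $\mathcal S_n$ for large $n$. Hence
$$E\max_{S\in\mathcal S_n}|\hat\sigma^2-\sigma^2|\operatorname{tr}S=o(\nu), \tag{4.11}$$
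which completes the proof. ∎

From (4.9),
$$(1-2\alpha)R(\hat S)\le(1+2\alpha)\min_{S\in\mathcal S_n}R(S)+2\xi_n.$$
Apply Lemma 4.2 to the finitely many members of $\mathcal L_k$, and then let $k\to\infty$ and $\alpha\to0$. By (4.8) and (4.9),
$$\limsup\nu^{-1}ER(\hat S)\le\Theta,\qquad \limsup\nu^{-1}EL(\hat S)\le\Theta. \tag{4.12}$$

## 5. The Bayes risk

To show that no estimate improves on (4.12), it is convenient to vary the noise level. Let $e_n(u)$ be the Bayes risk $E\|\boldsymbol\eta-E\{\boldsymbol\eta|\mathbf y\}\|^2$ when the error variance is $\sigma^2/u$. Let $I_n(u)$ be the corresponding mutual information between $\boldsymbol\eta$ and $\mathbf y$. For any random vector $\boldsymbol\eta$ with finite second moment, $e_n$ is nonincreasing and [6]
$$2\sigma^2I_n(u)=\int_0^ue_n(v)\,dv. \tag{5.1}$$
Replacing $\sigma^2$ by $\sigma^2/u$ multiplies $\Lambda$ by $u$ and $\Theta$ by $u^{\beta-1}$. So (4.12) gives
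$$\limsup e_n(u)/\nu\le\Theta u^{\beta-1}. \tag{5.2}$$

A cruder bound is needed near $u=0$. Fit a polynomial of degree $r-1$ by least squares on each of $k\le n$ equal subintervals. The variance is at most $rk\sigma^2/u$. On each subinterval the Taylor remainder of $\eta$ is at most $k^{1-r}$ times the oscillation of $V$ there. The squared oscillations have bounded expected sum, by (2.2) and Doob's inequality, so the expected squared bias is at most $Cnk^{1-2r}$. Take $k=\lceil(nu)^\beta\rceil$, and note also that $e_n(u)\le E\|\boldsymbol\eta\|^2\le Cn$. For $u$ in a bounded range and large $n$ this gives
$$e_n(u)\le C\nu u^{\beta-1}+C\min(n,1/u).$$
The last term has integral $O(\log n)$. Fatou's lemma and (5.2) now give
$$\limsup\nu^{-1}\int_0^ue_n(v)\,dv\le2r\Theta u^\beta. \tag{5.3}$$
The key result is the matching lower bound.

**LEMMA 5.1.** $\liminf I_n(u)/\nu\ge r\Theta u^\beta/\sigma^2$.

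*Proof.* By scaling take $u=1$. Fix $\ell>0$. For $0<s<1-\ell/\nu$ let $\mathcal B$ be the set of indices with $s<t_i\le s+\ell/\nu$. Let $i_n(s)$ be the conditional mutual information between $\boldsymbol\eta_{\mathcal B}$ and $\mathbf y_{\mathcal B}$ given $\mathcal F_s$. It is piecewise monotone in $s$, and so measurable.

Now $I_n(1)$ is the differential entropy of $\mathbf y$ less that of $\boldsymbol\varepsilon$. Split the data at the points of a grid of spacing $\ell/\nu$, and apply the chain rule in order of time. Every group makes a nonnegative contribution. The conditional entropy of the block starting at $s$ can only decrease if we also condition on $\mathcal F_s$, and given $\mathcal F_s$ this block is independent of the earlier data. So it contributes at least $i_n(s)$. Averaging over the position of the grid gives
$$\frac{I_n(1)}{\nu}\ge\frac1\ell\int_0^{1-\ell/\nu}i_n(s)\,ds. \tag{5.4}$$

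To bound $i_n(s)$ we retain only $J$ linear combinations of the data in the block. On $[0,\ell]$ consider the functions
$$\sin^r(\pi x/\ell)\cos(k\pi x/\ell),\qquad k=0,\dots,J-1.$$
They vanish to order $r$ at both ends. Any combination $f$ of the first $j$ is an even or odd trigonometric polynomial of period $2\ell$ and degree less than $j+r$. Hence $\|f^{(r)}\|\le(\pi(j+r)/\ell)^r\|f\|$ in $L^2[0,\ell]$. Choose a basis $f_1,\dots,f_J$ of their span for which the $f_j^{(r)}$ are orthonormal. By the minimax principle, the $j$th largest eigenvalue of the Gram matrix $\Gamma=(\int f_jf_k)$ is at least
$$\{\ell/(\pi(j+r))\}^{2r}. \tag{5.5}$$

Let $\mathbf u_j$ have components $(\nu/n\rho(s))^{1/2}f_j^{(r)}(\nu(t_i-s))$, $i\in\mathcal B$. The Gram matrix of these vectors tends to the identity. Subtract from $\eta$ its Taylor polynomial of degree $r-1$ at $s$, which is known given $\mathcal F_s$. The scalar product of the remainder with $\mathbf u_j$ is
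$$X_j=(\rho(s)\nu)^{1/2}\int_{(s,s+\ell/\nu]}f_{jn}(\nu(t-s))\,dV(t), \tag{5.6}$$
where $f_{jn}(x)$ is a Riemann sum converging uniformly on $[0,\ell]$ to
$$\int_x^\ell f_j^{(r)}(z)\psi(z-x)\,dz=(-1)^rf_j(x).$$

Write $M=M^c+M^d$ for the continuous and purely discontinuous parts. By the theorems of Lebesgue and Fubini, almost every $s$ has the following properties. The function $E[M](t)$ is differentiable at $s$. With probability one, the variation of $A$ has a finite derivative at $s$, $[M^d]$ has derivative zero, and $[M^c]$ has derivative $\sigma^2\Lambda(s)$. Fix such an $s$. Being a left derivative, $\Lambda(s)$ is $\mathcal F_s$-measurable.

The contribution of $A$ to (5.6) is $O(\nu^{-1/2})$ almost surely. By Davis's inequality, that of $M^d$ has expected modulus at most
$$C\,E\big\{\nu\big([M^d](s+\ell/\nu)-[M^d](s)\big)\big\}^{1/2}.$$
The expression in braces tends to zero almost surely and has bounded mean. Its square root is therefore uniformly integrable, and the expectation of the square root tends to zero.

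For $\boldsymbol\theta\in R^J$, the contribution of $M^c$ to $\boldsymbol\theta^T\mathbf X$ is the final value of a continuous martingale $Z$ starting from zero at time $s$. Its final quadratic variation tends almost surely to the $\mathcal F_s$-measurable quantity $q=\sigma^2\rho(s)\Lambda(s)\boldsymbol\theta^T\Gamma\boldsymbol\theta$. Stop $Z$ if $[Z]$ reaches $q+1$, an event whose probability tends to zero. Then $\exp\{iZ+\frac12([Z]-q)\}$ is a bounded martingale with initial value $e^{-q/2}$. It follows that
$$E\{e^{i\boldsymbol\theta^T\mathbf X}|\mathcal F_s\}\to e^{-q/2}\quad\text{in probability}.$$
Hence the conditional law of $\mathbf X$ converges weakly, in probability, to $N(0,\sigma^2\rho(s)\Lambda(s)\Gamma)$. This remains true if the $\mathbf u_j$ are made exactly orthonormal by a transformation tending to the identity.

Passing to these combinations cannot increase information. Also, the mutual information between a vector in $R^J$ and its sum with independent $N(0,\sigma^2I)$ noise is weakly lower semicontinuous in the law of the vector, because relative entropy is jointly lower semicontinuous [20]. Fatou's lemma along almost surely convergent subsequences, together with (5.5), gives
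$$\liminf i_n(s)\ge\tfrac12E\log\det(I+\rho(s)\Lambda(s)\Gamma)\ge\tfrac12E\sum_{j=1}^J\log\Big\{1+\rho(s)\Lambda(s)\Big(\frac{\ell}{\pi(j+r)}\Big)^{2r}\Big\}.$$
Insert this in (5.4), and let first $J$ and then $\ell$ tend to infinity, using Fatou's lemma at each stage. The result follows because
$$\frac1{2\pi}\int_0^\infty\log(1+a\omega^{-2r})\,d\omega=rc_ra^\beta,\qquad a\ge0.\qquad ∎$$

For $u'>u$, monotonicity and (5.1) give
$$(u'-u)\,e_n(u)\ge2\sigma^2I_n(u')-\int_0^ue_n(v)\,dv.$$
By Lemma 5.1 and (5.3), the right side divided by $\nu$ has lower limit at least $2r\Theta(u'^\beta-u^\beta)$. Divide by $u'-u$, let $u'\downarrow u$, and compare with (5.2). We obtain
$$e_n(u)/\nu\to\Theta u^{\beta-1},\qquad u>0. \tag{5.7}$$
The case $u=1$ is part (i) of Theorem 2.1. Part (ii) follows from (4.12), since by the projection theorem
$$E\|\hat S\mathbf y-E\{\boldsymbol\eta|\mathbf y\}\|^2=EL(\hat S)-e_n(1).$$

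**REMARK 5.1.** Local behaviour of the paths does not by itself imply (5.7). Take $\rho=1$ and $\eta(t)=w(\min(t,1-t))$. This signal has the quadratic variation of a Wiener process, but for even $n$ each value is observed twice. Averaging the pairs before smoothing reduces the limiting risk by the factor $2^{-1/2}$. Lemma 5.1 shows that no such gain is available for a semimartingale, however its future depends on its past.

## 6. Implications

So far only the conditional expectation has been approximated. To justify confidence intervals the conditional distribution is needed, and this can be deduced from the fact that one smoothing function, suitably scaled, serves at every noise level. We use the martingale coupling of stochastic localisation [5], in the form given in [4].

*Proof of Theorem 2.1(iii).* Let $\mathbf Y_u=u\boldsymbol\eta+\sigma\mathbf B_u$, where $\mathbf B$ is a standard Wiener process in $R^n$ independent of $\mathcal F_1$, and take $\mathbf y=\mathbf Y_1$. Then $\mathbf Y_u/u$ is a data vector with error variance $\sigma^2/u$. Put
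$$\mathbf m_u=E\{\boldsymbol\eta|\mathbf Y_v,\ v\le u\}=E\{\boldsymbol\eta|\mathbf Y_u\}.$$
By the innovations theorem [11, Section 7.4],
$$d\mathbf Y_u=\mathbf m_u\,du+\sigma\,d\mathbf W_u, \tag{6.1}$$
where $\mathbf W$ is a Wiener process in the filtration of $\mathbf Y$. In particular, its increments after $u=1$ are independent of $\mathbf y$.

Fix $k$ and put $\gamma_k=\Theta_k-\Theta$. Let $\tilde\lambda$ minimise $U(S_\lambda)$ over $\mathcal L_k$, and write $\tilde S=S_{\tilde\lambda}=(I+D)^{-1}$. Lemmas 4.2 and 4.3 show that $(U(S_\lambda)-\|\boldsymbol\varepsilon\|^2)/\nu\to F(\lambda)$ in mean for each $\lambda\in\mathcal L_k$. Hence $EF(\tilde\lambda)\to\Theta_k$. The same lemmas, with $\sigma^2/u$ and $u\lambda$ in place of $\sigma^2$ and $\lambda$, give
$$\nu^{-1}\|S_{u\lambda}\mathbf Y_u/u-\boldsymbol\eta\|^2\to u^{\beta-1}F(\lambda)\quad\text{in mean}.$$
Let $P_u=(uI+D)^{-1}=S_{u\tilde\lambda}/u$ and $\boldsymbol\Delta_u=\mathbf m_u-P_u\mathbf Y_u$. For $u\ge1$ the estimate $P_u\mathbf Y_u$ depends only on $\mathbf Y_v$, $v\le u$. Since $\mathcal L_k$ is finite, the projection theorem and (5.7) give
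$$\nu^{-1}E\|\boldsymbol\eta-P_u\mathbf Y_u\|^2\to\Theta_ku^{\beta-1},\qquad \nu^{-1}E\|\boldsymbol\Delta_u\|^2\to\gamma_ku^{\beta-1}. \tag{6.2}$$
Both sequences are bounded uniformly on any interval $1\le u\le T$, because by (2.8) the squared bias of $S_{u\lambda}$ decreases with $u$ and $\operatorname{tr}S_{u\lambda}^2$ increases.

Since $dP_u/du=-P_u^2$, equation (6.1) gives
$$d(P_u\mathbf Y_u)=P_u\boldsymbol\Delta_u\,du+\sigma P_u\,d\mathbf W_u.$$
Define
$$\tilde{\boldsymbol\eta}=\tilde S\mathbf y+\sigma\int_1^\infty P_u\,d\mathbf W_u.$$
As $\int_1^\infty P_u^2\,du=\tilde S$, its conditional distribution given $\mathbf y$ is exactly $N(\tilde S\mathbf y,\sigma^2\tilde S)$. Moreover
$$\boldsymbol\eta-\tilde{\boldsymbol\eta}=(\boldsymbol\eta-P_T\mathbf Y_T)+\int_1^TP_u\boldsymbol\Delta_u\,du-\sigma\int_T^\infty P_u\,d\mathbf W_u.$$
The last term has mean square $\sigma^2E\operatorname{tr}P_T$. By (6.2) and (4.2), the mean squares of the first and last terms, divided by $\nu$, have upper limits which are $O(T^{\beta-1})$ for fixed $k$. For the middle term use $\|P_u\|\le1/u$, Minkowski's inequality, (6.2), and $\int_1^\infty u^{(\beta-3)/2}du\le4$. Letting $T\to\infty$ gives
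$$\limsup\nu^{-1}E\,\mathcal W^2\big(\operatorname{law}(\boldsymbol\eta|\mathbf y),N(\tilde S\mathbf y,\sigma^2\tilde S)\big)\le16\gamma_k. \tag{6.3}$$

It remains to replace $\tilde S$ by $\hat S$. Part (ii), (6.2) and (4.10) give
$$\limsup\nu^{-1}E\|(\hat S-\tilde S)\mathbf y\|^2\le\gamma_k,\qquad \limsup\nu^{-1}\sigma^2E\|\hat S-\tilde S\|_F^2\le2\gamma_k. \tag{6.4}$$
To pass to square roots, fix $a\ge1$. The function $f(x)=\min(\sqrt x,\sqrt a\,x)$ has Lipschitz constant $\sqrt a$, and expansion in the two eigenbases gives $\|f(\hat S)-f(\tilde S)\|_F^2\le a\|\hat S-\tilde S\|_F^2$. Also $f(x)=\sqrt x$ for $x\ge1/a$. By (2.8), an eigenvalue $x\le1/a$ of $S=S_{q,\lambda}$ corresponds to the eigenvalue $ax/(1+(a-1)x)\ge ax/2$ of $S_{q,a\lambda}$. So by (4.2), uniformly on $\mathcal S_n$ for large $n$,
$$\|S^{1/2}-f(S)\|_F^2\le\frac2a\operatorname{tr}S_{q,a\lambda}\le6a^{-1/2}\operatorname{tr}S^2.$$
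Now $\sigma^2\operatorname{tr}S^2\le R(S)$, and both $ER(\hat S)/\nu$ and $ER(\tilde S)/\nu$ have upper limit at most $\Theta_1$. Hence
$$\limsup\nu^{-1}E\|\hat S^{1/2}-\tilde S^{1/2}\|_F^2\le C(a\gamma_k+a^{-1/2}), \tag{6.5}$$
with $C$ independent of $a$ and $k$.

Generate the two Gaussian distributions from the same standard normal vector. This bounds the distance between $N(\hat S\mathbf y,\hat\sigma^2\hat S)$ and $N(\tilde S\mathbf y,\sigma^2\tilde S)$ by
$$\|(\hat S-\tilde S)\mathbf y\|+\sigma\|\hat S^{1/2}-\tilde S^{1/2}\|_F+\big(|\hat\sigma^2-\sigma^2|\operatorname{tr}\hat S\big)^{1/2}.$$
Combine (6.3)–(6.5) with (4.11), and let $k\to\infty$ and then $a\to\infty$. ∎

*Proof of Theorem 2.1(iv).* Draw $t$ from the density $\rho$, independently of everything else, and put $i=\lceil n\int_0^t\rho\rceil$. Then $i$ is uniform on $\{1,\dots,n\}$. The squared Wasserstein distances between corresponding marginals sum to at most the squared distance between the joint laws. So by (iii) the $i$th of them has expectation $o(\nu/n)$.

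Convergence to $N(0,1)$ in $\mathcal W$ implies uniform convergence of distribution functions, and $\hat\sigma\to\sigma$ in probability. It is therefore enough to show that $(n/\nu)\hat S_{ii}$ is bounded away from zero in probability.

By Lemma 4.1(a),
$$(n/\nu)\tilde S_{ii}-c_r\rho(t)^{\beta-1}\tilde\lambda(t)^\beta\to0\quad\text{in probability}.$$
Since $EF(\tilde\lambda)\to\Theta_k\le\Theta_1$, we have $\limsup E\{\tilde\lambda(t)^{\beta-1}\Lambda(t)\}\le C$, with $C$ independent of $k$. Markov's inequality gives
$$\limsup P\{\tilde\lambda(t)<\alpha\}\le P\{\Lambda(t)<\alpha^{(1-\beta)/2}\}+C\alpha^{(1-\beta)/2}.$$
The right side does not depend on $k$, and tends to zero with $\alpha$. Finally, comparing the norms of corresponding rows of $\hat S^{1/2}$ and $\tilde S^{1/2}$ gives
$$(n/\nu)E\big(\sqrt{\hat S_{ii}}-\sqrt{\tilde S_{ii}}\big)^2\le\nu^{-1}E\|\hat S^{1/2}-\tilde S^{1/2}\|_F^2.$$
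By (6.5) the upper limit of this can be made arbitrarily small by choice of $a$ and $k$. This gives the required bound for $\hat S_{ii}$. ∎

The theorem also settles when the classical spline is enough.

**COROLLARY 6.1.** *Assume (1.1) and (2.1)–(2.3). Let $\bar S$ be chosen by (2.10) among splines of order $r$ with constant $\lambda$, from sets as in Section 2 whose union is dense in $(0,\infty)$. Then*
$$\nu^{-1}EL(\bar S)\to c_r\sigma^2\Big(\int_0^1\rho^\beta dt\Big)^{1-\beta}E\Big\{\Big(\sigma^{-2}\int_0^1\rho^\beta d[V]\Big)^\beta\Big\}. \tag{6.6}$$
*Moreover $E\|\bar S\mathbf y-E\{\boldsymbol\eta|\mathbf y\}\|^2=o(\nu)$ if and only if, with probability one, $[V](t)=t\,[V](1)$ for all $t$.*

*Proof.* The right side of (6.6) is the expected infimum of (4.5) over constants, so the argument for (4.12) gives the upper bound.

For the lower bound, the squared bias decreases and the variance increases with constant $\lambda$. Between adjacent points of a finite grid, $R(S_\lambda)$ is thus at least the squared bias at the upper point plus the variance at the lower one. Below the grid it is at least the squared bias at the first point, and above the grid at least the variance at the last. Apply Lemma 4.2 at the grid points, and then refine and extend the grid. This shows that $\inf_\lambda R(S_\lambda)/\nu\to\inf_\lambda F(\lambda)$ in probability, both infima being over constants. Fatou's lemma and (4.9) give (6.6).

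By Hölder's inequality, the limit in (6.6) equals $\Theta$ exactly when, almost surely, $\Lambda$ is constant almost everywhere and $d[V]$ has no singular part. Theorem 2.1(i) and the projection theorem complete the proof. ∎

**REMARK 6.1.** The corollary separates two kinds of nonlinearity. A nonlinear drift in the equation for $\eta^{(r-1)}$ can be ignored to first order. A fluctuating noise level cannot, but it enters only through the single function $\Lambda$. In the model of Remark 2.1 the classical cubic spline is inefficient, and the smoothing function which restores efficiency is proportional to the content of the unobserved compartment.

**REMARK 6.2.** Theorem 2.1 concerns the signal at the data points, under the joint law of signal and errors. It does not cover unobserved components of the state, or frequency properties for one fixed signal. No rate is given for the remainders, so the theorem does not say how large $n$ and $\mathcal L_n$ must be in practice. If $\Theta=0$, as for a pure jump process $V$, it shows only that the risks of both the spline and the conditional expectation are $o(\nu)$.
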